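\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Clustering and proximity search under every semialgebraic distance:\\ the stretch threshold for hubs is $2p+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time series with four vertices form a space of infinite doubling dimension under the Fr\'echet distance, although four numbers describe each of them. We show that the number of real parameters can take the place of the doubling dimension, for every metric defined by an algebraic formula. Let $P$ be a set of $n$ points in a semialgebraic metric space of dimension $p$. In deterministic time $O(n\log^p n)$ we assign $O(\log^p n)$ \emph{hubs} to each point, such that any two points are joined through a common hub by a path of at most $2p+1$ times their distance. This factor does not depend on the formula, and it is optimal for every $p$: below $2p+1$, polynomially many hubs per point can be necessary. In every such space we obtain $(2p+1)$-approximate nearest neighbors with near-linear space and polylogarithmic query time, near-linear spanners with the asymptotically optimal stretch $O(p)$, and $O(p)$-approximate $k$-center and $k$-median clusterings in near-linear time for all $k$. At stretch $O(p^2)$, linear size suffices.

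Keywords: Fr\'echet distance, semialgebraic metrics, clustering, hub labelings, spanners, nearest neighbors.
\end{abstract}

\section{Introduction}

A time series, a trajectory, a polygon or a histogram is stored as a list of real numbers, but it is rarely compared as one. The distances used for such data first align the two objects, by a reparametrization, a rigid motion or a transport plan, and then measure the remaining error. Alignment makes these distances useful. It also destroys the connection between the distance and the stored coordinates, on which grids and quadtrees rely.

Driemel, Krivo\v{s}ija and Sohler~\cite{dks} met this problem when they introduced $(k,\ell)$-clustering, which summarizes $n$ time series by $k$ centers with $\ell$ vertices each. They showed that the space of centers has infinite doubling dimension under the Fr\'echet distance once $\ell\ge4$. For instance, the curves with vertices $0,a,a-1,L$ for $a=3,6,9,\dots$ and large $L$ all have the same distance $\frac12$ from each other. They concluded that the tools for doubling spaces do not apply, and used the local extrema of time series to obtain approximation schemes for constant $k$. Much later work has treated one distance at a time in a similar way.

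These distances have something in common. The objects are described by $p$ real numbers, and the statement ``the distance of $x$ and $y$ is at most $t$'' can be written with polynomial inequalities, Boolean connectives and quantifiers. Such a metric is called \emph{semialgebraic}. We ask whether this property alone allows us to capture all distances among $n$ objects in near-linear time and space, and how much accuracy this costs.

\paragraph{Our results}
Fix a semialgebraic metric space of dimension $p$. We do not assume that the metric is continuous in the coordinates, or related to them in any other way. A \emph{hub labeling} of stretch $t$ gives each input point a set of points of the space, its hubs. Any two input points must share a hub such that the path through it is at most $t$ times their distance. We determine the stretch at which small labelings become possible.
\begin{itemize}
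\item For stretch $2p+1$, $O(\log^p n)$ hubs per point always suffice, and they can be computed in time $O(n\log^p n)$ (Theorem~\ref{thm:main}).
\item For every $p$ there is a space in which any smaller stretch requires $\Omega(n^{2/(p^2+p)})$ hubs per point on average (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bound gives a $(2p+1)$-approximate nearest neighbor structure with query time $O(\log^p n)$, and a $(4p+1)$-spanner with $O(n\log^p n)$ edges (Theorem~\ref{thm:ann}). It also gives $O(p)$-approximations for $k$-center and $k$-median in near-linear time, however large $k$ is (Theorem~\ref{thm:cluster}). Stretch $\Omega(p)$ is necessary for near-linear spanners, even if paths may have many edges (Theorem~\ref{thm:girth}). A second construction removes all logarithms: there are $O(p^2)$-spanners with $O(n)$ edges, and $O(p^2)$-approximate near neighbors can be found with $O(1)$ dictionary lookups (Corollary~\ref{cor:linear}).

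The results apply to curves of bounded complexity under the Fr\'echet distance in any fixed ambient dimension, and equally to Hausdorff, Wasserstein and Gromov--Hausdorff distances. The degrees and the number of the defining polynomials affect only the constants in time and space, which can be large. Our lower bounds concern the class of all semialgebraic metrics. A particular distance may admit better factors, and we do not claim that our factors for nearest neighbors and clustering are optimal.

\paragraph{Challenge and ideas}
There are two obstacles.
\begin{itemize}
\item[(A)] A ball can contain arbitrarily many points that are far from each other, so packing arguments fail.
\item[(B)] The metric can encode incidences between points and lines. The general tool for such relations is semialgebraic range searching, which needs about $n^{1-1/p}$ time per query with linear space~\cite{ams}.
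\end{itemize}
We let two points $x$ and $y$ agree on a hub one coordinate at a time, although neither knows the other. Suppose that the first $i-1$ coordinates are fixed. For each value $u$ of the next coordinate, consider the distance from $x$ to the points with these $i$ coordinates. As a function of $u$ this is itself a time series, which we call a \emph{profile}. It has a constant number of local minima, and the profiles of $x$ and $y$ differ pointwise by at most the distance $r$ of $x$ and $y$.

We now use the principle behind the signatures of~\cite{dks}: an extremum of one time series forces an extremum of every time series close to it. Here, a minimum of one profile lies in a valley of the other profile whose rim is only $r$ higher. This valley contains a local minimum of each profile. If the local minima of all profiles are stored in a balanced search tree, then the search paths of the two minima share a node inside the valley. Thus each coordinate costs a factor $O(\log n)$ in the number of hubs and an additive term $r$ in distance. The construction never uses $r$, so it serves all scales at once.

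To remove the logarithms, we replace the tree by a grid. Then $x$ and $y$ must agree on its spacing. They can do so because any $p+1$ ratios of valley widths satisfy a polynomial equation.

\paragraph{Related work}
In doubling metrics, nearest neighbors and spanners with factor $1+\eps$ need only linear space~\cite{hm}. This extends to other distance functions under growth or fatness assumptions~\cite{aafm,hk}. For arbitrary metrics, Thorup and Zwick~\cite{tz} obtain stretch $2j-1$ with about $n^{1/j}$ hubs per point; see also~\cite{chkz}. Our stretch equals theirs for $j=p+1$, with $\log^p n$ in place of $n^{1/(p+1)}$. We borrow their way of alternating between the two endpoints. The nested search trees are modeled on range trees~\cite{bentley}. Fixing one coordinate at a time, and recursing on the logarithm of the length of an interval, are techniques known from differential privacy~\cite{bmns,bns}.

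For time series there are near neighbor structures with factor $1+\eps$ for a fixed radius~\cite{bdnp}. For the continuous Fr\'echet distance in the plane and above, the published structures that we know have polynomial query time~\cite{ad,ch-ann} or depend on a spread parameter of the input. The closest to our work is by Conradi, Driemel and Kolbe~\cite{cdk}. They approximate the space of curves by doubling subspaces, at a cost polynomial in the spread, and ask which other results on doubling spaces carry over.

The clustering results of~\cite{dks} have been extended to curves in $\R^d$. There is a $3$-approximation for planar $(k,\ell)$-center whose running time grows with $kn$~\cite{buchin}, and an approximation scheme for $(k,\ell)$-median with constant $k$~\cite{ch-med}. Near-linear approximation schemes for arbitrary $k$ are known for the \emph{discrete} Fr\'echet distance, where the space of centers is doubling~\cite{dhps,dhpsy}.

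Walsberg~\cite{walsberg} studied the topology of metric spaces definable in o-minimal structures, which include the semialgebraic ones. The coarse geometry of particular examples has been studied for persistence diagrams~\cite{mv} and for the Gromov--Hausdorff distance~\cite{zava}. Our sharp lower bound uses the real version of a graph of Wenger~\cite{wenger}, in the geometric form described by Conlon~\cite{conlon}, together with a grid in the style of Elekes~\cite{elekes}.

\section{Preliminaries}

A subset of $\R^q$ is \emph{semialgebraic} if it is a finite Boolean combination of solution sets of polynomial inequalities. A function is semialgebraic if its graph is.

\begin{definition}
A \emph{semialgebraic metric space} $(X,\rho)$ consists of a semialgebraic set $X$ and a symmetric semialgebraic function $\rho:X\times X\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct points may have distance zero. The \emph{dimension} of the space is the dimension of the set $X$.
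\end{definition}

Polygonal curves with $\ell$ vertices in $\R^d$ form such a space under the Fr\'echet distance, with $p=d\ell$. Indeed, two curves have distance at most $t$ if and only if their free space diagram contains a monotone polygonal path between its extreme corners with at most $2\ell$ segments, each inside one cell~\cite{ag}. This is a first-order condition, so fact (F1) below applies. The same reasoning covers, for fixed $\ell$ and $d$,
\begin{itemize}
\item the Hausdorff distance between unions of $\ell$ simplices in $\R^d$,
\item the minimum of the Fr\'echet or Hausdorff distance over all rigid motions,
\item the $1$- and $2$-Wasserstein distances between probability measures on $\R^d$ with $\ell$ atoms of arbitrary weights, and
\item the Gromov--Hausdorff distance between metric spaces with $\ell$ points.
\end{itemize}

We use the following standard facts~\cite{bpr,vdd}. They hold over every real closed field. A set or function has \emph{constant complexity} if it is defined by a first-order formula of constant size and degree, with arbitrary coefficients.
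\begin{itemize}
\item[(F1)] Such a set has a quantifier-free description of constant size and degree, computable with $O(1)$ operations on the coefficients. In particular, a subset of the line of constant complexity consists of $O(1)$ maximal intervals, possibly single points.
\item[(F2)] The domain of a univariate function of constant complexity can be cut at $O(1)$ points such that the function is constant or strictly monotone on each open piece. These points can be found with $O(1)$ operations.
\item[(F3)] Semialgebraic maps do not increase dimension. A semialgebraic set of dimension $p$ is a finite disjoint union of sets in semialgebraic bijection with cubes $(0,1)^j$, $j\le p$.
\item[(F4)] A first-order sentence with coefficients in a real closed field holds in that field if and only if it holds in any real closed extension.
\end{itemize}

From now on $(X,\rho)$ is fixed and has dimension $p\ge1$. By (F3) we may assume $X\subseteq(0,1)^p$. Bounds on time and size hide constants that depend on $(X,\rho)$. Bounds on stretch and approximation factors hide only absolute constants. We use the real RAM, in which roots of polynomials of constant degree can be represented and compared in constant time. Logarithms are binary and $n\ge2$.

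\subsection{Problem statement}

Let $P$ be a set of $n$ points of $X$. A \emph{hub labeling} assigns a finite set $H(x)\subseteq X$ to each $x\in P$. Its \emph{size} is $\sum_x|H(x)|$. It has \emph{stretch} $t$ if for all $x,y\in P$ there is $z\in H(x)\cap H(y)$ with
\[\rho(x,z)+\rho(z,y)\le t\,\rho(x,y).\]
A \emph{$t$-spanner} is a graph on $P$, with edge lengths given by $\rho$, in which any $x,y\in P$ are joined by a path of length at most $t\rho(x,y)$. A \emph{Steiner spanner} may have further vertices from $X$. A hub labeling is thus a Steiner spanner whose paths have two edges.

The \emph{$k$-center} and \emph{$k$-median} problems ask for $k$ centers in $X$ that minimize the maximum, respectively the sum, of the distances from the input points to their nearest centers. In the \emph{$(k,\ell)$-center} and \emph{$(k,\ell)$-median} problems the inputs are curves with at most $m$ vertices, the centers are curves with at most $\ell$ vertices, and the distance is the Fr\'echet distance.

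\section{On signatures of distance profiles}

A \emph{prefix} is a tuple $z$ of at most $p$ coordinates. A point \emph{extends} $z$ if its coordinates start with $z$.

\begin{definition}[Valleys]
For $x\in X$, a prefix $z$ of length less than $p$, and $t\ge0$, let
\[A(x,z,t)=\{u:\text{ some }w\in X\text{ extends }(z,u)\text{ and has }\rho(x,w)\le t\}.\]
The maximal intervals of $A(x,z,t)$ are the \emph{valleys} of $(x,z)$ at level $t$. The \emph{profile} of $(x,z)$ is the function $\varphi(u)=\inf\{t:u\in A(x,z,t)\}$, where $\inf\emptyset=\infty$.
\end{definition}

The sets $A(x,z,t)$ have constant complexity and grow with $t$. The triangle inequality gives the following.

\begin{observation}\label{obs:shift}
If $\rho(x,y)\le r$, then $A(x,z,t)\subseteq A(y,z,t+r)$.
\end{observation}

\begin{definition}[Signature]
A \emph{signature} of $(x,z)$ is a finite set that meets every valley of $(x,z)$ at every real level.
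\end{definition}

If the balls of $\rho$ are compact subsets of $\R^p$, as they are for the Fr\'echet distance, then the valleys are closed and the breakpoints of the profile form a signature. In general a profile need not attain its local infima. We handle this by symbolic perturbation. Let $\R=R_0\subset R_1\subset\dots\subset R_p$, where $R_i$ is the real closure of $R_{i-1}(\eps_i)$ and $\eps_i>0$ is smaller than every positive element of $R_{i-1}$. In this section and the next two, the formulas for $X$, $\rho$ and $A$ are read over $R_p$. By (F4), $\rho$ still satisfies the triangle inequality. Input points and query points are real. Every number we use is algebraic of constant degree over $O(1)$ input numbers and the $\eps_i$, so each operation still takes constant time~\cite{bpr}.

\begin{lemma}\label{lem:sig}
There is a constant $N$ with the following property. Given a real point $x\in X$ and a prefix $z\in R_{i-1}^{\,i-1}$, where $1\le i\le p$, we can compute in constant time a signature $S(x,z)\subset R_i$ with at most $N$ elements.
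\end{lemma}

\begin{proof}
By (F1) and (F2) we can cut $[0,1]$ at $O(1)$ breakpoints from $R_{i-1}$, including $0$ and $1$, such that the following holds on each open piece. The profile is infinite, constant or strictly monotone, and the infimum defining it is attained everywhere or nowhere. Let $S(x,z)$ consist of $b-\eps_i$, $b$ and $b+\eps_i$ for all breakpoints $b$.

Let $J$ be a valley at a real level $t$, and let $u\in J$. If $u$ is a breakpoint, we are done. Otherwise $u$ lies in a piece $(b,b')$. If the profile is constant there, the whole piece belongs to $A(x,z,t)$. If it is strictly monotone, then it is smaller than $t$ on one side of $u$. So $J$ contains $(b,u]$ or $[u,b')$, say the former. The right endpoint of $J$ exceeds $b$. It lies in $R_{i-1}$, because $J$ is defined with coefficients from that field. Hence it exceeds $b+\eps_i$, and $b+\eps_i\in J$.
\end{proof}

\section{Hubs with stretch $2p+1$}

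The \emph{search path} of a value in a binary search tree is the set of keys visited when searching for it. The value need not be a key. We call Algorithm~\ref{alg:build} with the empty prefix and $Q=P$.

\begin{algorithm}[h]
\caption{\textsc{Build}$(z,Q)$}\label{alg:build}
\KwData{a prefix $z$ and a set $Q\subseteq P$}
\eIf{$z$ has length $p$}{if $z\in X$, record $z$ as a hub with client set $Q$\;}{
Build a balanced binary search tree $T_z$ on $\bigcup_{x\in Q}S(x,z)$\;
For each $x\in Q$, let $U(x,z)$ be the union of the search paths in $T_z$ of the values in $S(x,z)$\;
For each key $u$ of $T_z$, call \textsc{Build}$\big((z,u),\{x\in Q:u\in U(x,z)\}\big)$\;}
\end{algorithm}

Once the trees are built, the definition of $U(y,z)$ makes sense for every real point $y\in X$. Let $H_0(y)$ consist of the empty prefix, and let
\[H_i(y)=\{(z,u):z\in H_{i-1}(y),\ u\in U(y,z)\},\qquad H(y)=H_p(y)\cap X.\]
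A point $x\in P$ takes part in the call for a prefix $z$ of length $i$ exactly if $z\in H_i(x)$.

\begin{lemma}\label{lem:size}
Algorithm~\ref{alg:build} takes $O(n\log^p n)$ time and space. For every real $y\in X$, the set $H(y)$ has $O(\log^p n)$ elements and can be computed from the trees in $O(\log^p n)$ time.
\end{lemma}

\begin{proof}
Each tree has at most $Nn$ keys. So $U(y,z)$ has $O(\log n)$ elements and is found in $O(\log n)$ time. By induction $|H_i(y)|=O(\log^i n)$. The sets $Q$ of the calls at depth $i$ therefore have total size $O(n\log^i n)$. A call at depth $i<p$ takes $O(|Q|\log n)$ time without its recursive calls, and a call at depth $p$ takes $O(|Q|)$ time.
\end{proof}

\begin{lemma}\label{lem:common}
For every $x\in P$ and every real $y\in X$ there is a hub $z\in H(x)\cap H(y)$ with
\[\min\{\rho(x,z),\rho(y,z)\}\le p\,\rho(x,y)\quad\text{and}\quad\max\{\rho(x,z),\rho(y,z)\}\le(p+1)\,\rho(x,y).\]
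\end{lemma}

\begin{proof}
Let $r=\rho(x,y)$. We show by induction on $i$ that some prefix in $H_i(x)\cap H_i(y)$ extends to a point of $X$ within distance $ir$ of $x$ or of $y$. For $i=p$ this gives the first inequality, and the triangle inequality gives the second. For $i=0$, the empty prefix extends to $x$.

Let $z$ be such a prefix for $i-1$. Name the two points $a$ and $b$ so that an extension of $z$ lies within distance $(i-1)r$ of $a$. Then $A(a,z,(i-1)r)$ is not empty, so it contains a value $s_a\in S(a,z)$. By Observation~\ref{obs:shift}, $s_a$ lies in a valley $J$ of $(b,z)$ at level $ir$. This valley also contains a value $s_b\in S(b,z)$.

One of $a$ and $b$ is $x$, and all elements of $S(x,z)$ are keys of $T_z$. So $J$ contains a key. Let $u$ be a key in $J$ of smallest depth. Every proper ancestor of $u$ lies outside the interval $J$, and thus has all of $J$ on one side. Hence the search for any value in $J$ visits $u$. In particular, $u$ lies on the search paths of $s_a$ and $s_b$, and so $(z,u)\in H_i(x)\cap H_i(y)$. Since $u\in A(b,z,ir)$, the prefix $(z,u)$ extends to a point within distance $ir$ of $b$.
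\end{proof}

\begin{theorem}\label{thm:main}
Every set of $n$ points in a semialgebraic metric space of dimension $p$ has a hub labeling of stretch $2p+1$ with $O(\log^p n)$ hubs per point. Such a labeling, with hubs given up to symbolic perturbation, can be computed deterministically in time $O(n\log^p n)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:size} and~\ref{lem:common} give the labeling, with hubs over $R_p$. It remains to see that real hubs exist. For a hub $z$, consider the condition $z\in X$ and all inequalities $\rho(x,z)\le p\,\rho(x,y)$, with $x,y\in P$, that $z$ satisfies. This finite system has real coefficients. By (F4) it has a real solution, which can replace $z$.
\end{proof}

The existence statement uses only cell decomposition and the monotonicity theorem with its uniform bound. It therefore holds, with the same proof, for metrics definable in any o-minimal expansion of the real field~\cite{vdd}, such as metrics involving $\exp$ and $\log$. One takes for $R_i$ an elementary extension of $R_{i-1}$ that contains an infinitesimal $\eps_i$.

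\section{Nearest neighbors, spanners and clustering}

\begin{theorem}\label{thm:ann}
Given $n$ points $P$ in a semialgebraic metric space of dimension $p$, we can compute in deterministic time and space $O(n\log^p n)$
\begin{itemize}
\item[(i)] a data structure that returns a $(2p+1)$-approximate nearest neighbor in $P$ of any query point of $X$ in time $O(\log^p n)$, and
\item[(ii)] a $(4p+1)$-spanner of $P$ with $O(n\log^p n)$ edges, in which paths of two edges achieve the stretch.
\end{itemize}
\end{theorem}

\begin{proof}
With each hub $z$ we store a client $c(z)$ that is closest to $z$.

For a query $y$ we return the point closest to $y$ among the $c(z)$ with $z\in H(y)$. Let $x$ be a nearest neighbor of $y$, and let $z$ be the hub from Lemma~\ref{lem:common}. Since $x$ is a client of $z$,
\[\rho(y,c(z))\le\rho(y,z)+\rho(z,x)\le(2p+1)\rho(x,y).\]

For the spanner we join each $x\in P$ to $c(z)$ for all $z\in H(x)$. Let $x,y\in P$, and let $z$ be the hub from Lemma~\ref{lem:common}. Both points are clients of $z$, so $\rho(z,c(z))\le p\,\rho(x,y)$. The path $x,c(z),y$ thus has length at most $(2p+1+2p)\rho(x,y)$.
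\end{proof}

We use the following result of Thorup~\cite{thorup}. In a weighted undirected connected graph with $M$ edges, a randomized algorithm finds a constant-factor approximate $k$-median solution for the shortest-path metric in time $M\log^{O(1)}M$, for any $k$.

\begin{theorem}\label{thm:cluster}
Given $n$ points in a semialgebraic metric space of dimension $p$ and any $k\ge1$, we can compute a $4(p+1)$-approximation for $k$-center in deterministic time $O(n\log^{p+1}n)$, and an $O(p)$-approximation for $k$-median in randomized time $n\log^{p+O(1)}n$.
\end{theorem}

\begin{proof}
For $k$-median we run Thorup's algorithm on the spanner of Theorem~\ref{thm:ann}. Restricting the centers to $P$ loses a factor $2$, and the spanner loses a factor $4p+1$.

For $k$-center we test a threshold $t$ as follows. Call $z\in H(x)$ \emph{near} to $x$ if $\rho(x,z)\le t$. Scan the points. Select a point if none of its near hubs is marked, and then mark all its near hubs. The test \emph{succeeds} if at most $k$ points are selected. It takes $O(n\log^p n)$ time, and every point ends up within distance $2t$ of a selected point.

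Let $t^*=2(p+1)\opt$. The set $P$ splits into $k$ parts of diameter at most $2\opt$. If $t\ge t^*$, then any two points of one part share a near hub by Lemma~\ref{lem:common}, so the test succeeds.

Sort the distinct values $\rho(x,z)$ with $x\in P$ and $z\in H(x)$. The outcome of the test changes only at these values. The smallest is $0$, by Lemma~\ref{lem:common} with $x=y$, and the largest succeeds. If $0$ succeeds, we are done. Otherwise binary search finds consecutive values $t'<t$ such that $t'$ fails and $t$ succeeds. All thresholds in $[t',t)$ fail, so $t\le t^*$. The points selected for $t$ give cost at most $4(p+1)\opt$.
\end{proof}

\begin{corollary}
Let $\ell$ be constant and $k$ arbitrary. For $n$ time series with at most $m$ vertices, we can compute $O(\ell)$-approximations for $(k,\ell)$-center and $(k,\ell)$-median in time $O(nm\log m)+n\log^{\ell+O(1)}n$. For curves in $\R^d$ with constant $d$, the factor is $O(d\ell)$ and the time is $nm^{O(1)}+n\log^{d\ell+O(1)}n$.
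\end{corollary}

\begin{proof}
Replace each input by a curve with at most $\ell$ vertices whose distance to the input is within a factor $\alpha$ of the best possible. For time series, $\alpha=2$ takes time $O(m\log m)$~\cite[Section~7]{dks}. In $\R^d$, $\alpha=4$ takes polynomial time~\cite{ahmw,buchin}. By the triangle inequality, the optimum for the simplified curves is at most $(1+\alpha)\opt$, and returning to the original curves adds at most $\alpha\,\opt$ to the cost of any solution. Now apply Theorem~\ref{thm:cluster} with $p=d\ell$.
\end{proof}

\section{Linear size with stretch $O(p^2)$}

We now fix a radius $r>0$ and give each point a constant number of hubs, without looking at the other points. In this section all numbers are real, and the algorithm also uses rounding, logarithms and exponentials. Let $T=4p+5$.

We first treat one coordinate. Fix a prefix $z$ of length $i-1$, and write
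\[A_t(y)=A\big(y,z,((i-1)T+t)r\big)\qquad\text{for }t=0,\dots,T.\]
A \emph{state} is a pair $\sigma=(y,I)$, where $y\in X$ and $I$ is a maximal interval of $A_1(y)$. Each point has $O(1)$ states. For $t\ge1$, let $I_t(\sigma)$ be the maximal interval of $A_t(y)$ that contains $I$, and let $|I_t(\sigma)|$ be its length. Put $c=2p+3$. Whenever the lengths involved are positive, let
\[a_t(\sigma)=\log|I_t(\sigma)|,\qquad\lambda_j(\sigma)=1+a_{c+j}(\sigma)-a_{c-j}(\sigma)\quad(1\le j\le2p+1).\]
A state is \emph{thick} if $|I_2(\sigma)|>0$. For a thick state all $\lambda_j$ are defined, and $1\le\lambda_1\le\dots\le\lambda_{2p+1}$.

\begin{lemma}\label{lem:relation}
There are a constant $M$ and a set $K$ of $O(1)$ positive numbers, computable in constant time from $r$ and $z$ alone, with the following property. For every thick state $\sigma$ there is an odd $j\le2p+1$ such that
\begin{itemize}
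\item[(a)] $j\le2p-1$ and $\lambda_{j+2}(\sigma)\le M\lambda_j(\sigma)$, or
\item[(b)] $\mu/M\le\lambda_j(\sigma)\le M\mu$ for some $\mu\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $2^{\lambda_j}=2|I_{c+j}|/|I_{c-j}|$. So the vectors $v=(2^{\lambda_1},2^{\lambda_3},\dots,2^{\lambda_{2p+1}})$ of all thick states form a subset of $\R^{p+1}$ of constant complexity. By (F3) its dimension is at most $p$. Let $F=\sum_\alpha f_\alpha v^\alpha$ be the product of the nonzero polynomials in a quantifier-free description of this set. Then $F$ vanishes on the set, since otherwise the set would have an interior point. Let the constants $D\ge1$ and $E\ge1$ bound the degree and the number of monomials of $F$. Put $M=2(2D+\log E)$. Let $K$ consist of $1$ and all positive numbers $\big|\log|f_\alpha/f_\beta|\big|$ with $f_\alpha,f_\beta\ne0$.

Fix a thick state. The terms of $F(v)$ are nonzero and sum to zero. So the two terms of largest absolute value, with exponents $\alpha\ne\beta$, differ in absolute value by a factor of at most $E$. With $e=\alpha-\beta$ and $\kappa=\log|f_\alpha/f_\beta|$ we get
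\[\Big|\kappa+\sum_{j\text{ odd}}e_j\lambda_j\Big|\le\log E,\qquad\sum_j|e_j|\le2D.\]
If $\lambda_1\le M$, then (b) holds with $\mu=1$. So suppose that $\lambda_1>M$ and that (a) fails for all odd indices. Let $j$ be the largest index with $e_j\ne0$. The number $1$ and all $\lambda_{j'}$ with odd $j'<j$ are smaller than $\lambda_j/M$. Therefore
\[|\kappa+e_j\lambda_j|\le(2D+\log E)\lambda_j/M=\lambda_j/2.\]
Since $1\le|e_j|\le2D$, it follows that $\lambda_j/2\le|\kappa|\le(2D+\frac12)\lambda_j$. So (b) holds with $\mu=|\kappa|$.
\end{proof}

\begin{algorithm}[h]
\caption{Generate candidates for the next coordinate}\label{alg:grid}
\KwData{a point $y\in X$, a prefix $z$ and a radius $r$}
\ForEach{state $\sigma=(y,I)$ of $y$}{
Generate $\inf I$\;
\If{$|I_3(\sigma)|>0$}{
\ForEach{$\mu\in K\cup\{\lambda_2(\sigma),\lambda_4(\sigma),\dots,\lambda_{2p}(\sigma)\}$ and power of two $b\in[\mu/(2M),M\mu]$}{
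\ForEach{multiple $g$ of $b$ with $|g-a_c(\sigma)|\le2b$}{
Generate all multiples of $h=2^{g-1}$ within distance $5h$ of $\inf I$\;}}}}
Return the generated values that lie in $A_T(y)$\;
\end{algorithm}

Algorithm~\ref{alg:grid} returns $O(1)$ values in constant time.

\begin{lemma}\label{lem:grid}
If $A_0(x)\ne\emptyset$, then there is a value $u$ that Algorithm~\ref{alg:grid} returns for every $y$ with $\rho(x,y)\le r$.
\end{lemma}

\begin{proof}
Fix $u_0\in A_0(x)$. Every such $y$, including $x$, has $u_0\in A_1(y)$. Consider the state of $y$ whose interval contains $u_0$, and write $I_t(y)$, $a_t(y)$ and $\lambda_j(y)$ for its quantities. By Observation~\ref{obs:shift},
\begin{equation}\label{eq:inter}
I_t(x)\subseteq I_{t+1}(y)\quad\text{and}\quad I_t(y)\subseteq I_{t+1}(x).
\end{equation}
If $|I_2(x)|=0$, then $I_1(y)=\{u_0\}$ for all $y$, and we take $u=u_0$.

Otherwise the state of $x$ is thick, and $|I_3(y)|>0$ for all $y$. Let $j$ be the index that Lemma~\ref{lem:relation} gives for the state of $x$. We choose $b$, $g$ and $u$ from $x$ alone, and check that the algorithm tries them for every $y$.

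Let $b$ be the power of two with $b\le\lambda_j(x)<2b$. In case (a), (\ref{eq:inter}) gives
\[\lambda_j(x)\le\lambda_{j+1}(y)\le\lambda_{j+2}(x)\le M\lambda_j(x).\]
So in both cases the algorithm tries some $\mu$ with $\mu/M\le\lambda_j(x)\le M\mu$. Hence it tries $b$.

The interval $[a_{c-j}(x)-1,\,a_{c+j}(x)]$ has length $\lambda_j(x)$, so it contains a multiple $g$ of $b$. By (\ref{eq:inter}) it also contains $a_c(y)$. Its length is less than $2b$, so the algorithm tries $g$.

Let $h=2^{g-1}$. Since $c-j\ge2$ and $c+j\le T-1$, we have $|I_2(x)|\le4h$ and $|I_{T-1}(x)|\ge2h$. Thus $I_{T-1}(x)$ contains $[u_0,u_0+h)$ or $(u_0-h,u_0]$, and with it a multiple $u$ of $h$ with $|u-u_0|\le h$. As $u_0\in I_1(y)\subseteq I_2(x)$, the value $u$ is within distance $5h$ of $\inf I_1(y)$, so it is generated. Finally, $u\in I_{T-1}(x)\subseteq A_T(y)$, so it is returned.
\end{proof}

\begin{theorem}\label{thm:oblivious}
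Let $(X,\rho)$ be a semialgebraic metric space of dimension $p$. From $y\in X$ and $r>0$ we can compute in constant time a set $\Lambda_r(y)$ of $O(1)$ points of $X$, each within distance $p(4p+5)r$ of $y$, such that the following holds. For every $x\in X$, the sets $\Lambda_r(y)$ with $\rho(x,y)\le r$ have a common element.
\end{theorem}

\begin{proof}
Start with the empty prefix. In each of $p$ rounds, extend every current prefix by all values that Algorithm~\ref{alg:grid} returns for it. After round $i$, every prefix extends to a point within distance $iTr$ of $y$. Let $\Lambda_r(y)$ be the result of round $p$.

Suppose that all $y$ with $\rho(x,y)\le r$ hold a common prefix $z$ after round $i-1$. Since $x$ holds $z$, we have $A(x,z,(i-1)Tr)\ne\emptyset$. By Lemma~\ref{lem:grid}, they all hold a common prefix after round $i$.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $P$ be a set of $n$ points in a semialgebraic metric space of dimension $p$, and let $\gamma=2p(4p+5)$.
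\begin{itemize}
\item[(i)] For any $r>0$ there is a data structure of size $O(n)$ that answers the following query with $O(1)$ dictionary lookups: if $P$ has a point within distance $r$ of the query, return one within distance $\gamma r$.
\item[(ii)] $P$ has a spanner with $O(n)$ edges and stretch $20\gamma+8=O(p^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
Two points whose sets $\Lambda_r$ intersect have distance at most $\gamma r$. For (i) it thus suffices to store each $x\in P$ under the keys in $\Lambda_r(x)$.

For (ii) we use the usual hierarchy of nets~\cite{hm}. Points at distance zero can be merged at the cost of $n$ edges. Let $P_j=P$ for all sufficiently small integers $j$, and let $P_{j+1}$ be a maximal subset of $P_j$ with pairwise distances greater than $2^{j+1}$. Join each point of $P_j\setminus P_{j+1}$ to a point of $P_{j+1}$ within distance $2^{j+1}$. These $n-1$ edges connect each $x\in P$ to a point $x^j\in P_j$ by a path of length at most $2^{j+1}$.

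For each $j$, put $r=5\cdot2^j$. For each $z$, connect the points $x\in P_j$ with $z\in\Lambda_r(x)$ by a star centered at one of them. If $2^{j-1}<\rho(x,y)\le2^j$, then $\rho(x^j,y^j)\le r$, so $x^j$ and $y^j$ lie in a common star. This gives a path from $x$ to $y$ of length at most $(4+10\gamma)2^j\le(8+20\gamma)\rho(x,y)$.

Call two distinct points of $P_j$ \emph{neighbors} if their distance is at most $5\gamma2^j$. The number of star edges at level $j$ is at most a constant times the number of points that have a neighbor. Let $s=\lceil\log(10\gamma)\rceil$. Two points of $P_{j+s}$ are not neighbors and have no common neighbor. So at most $2(|P_j|-|P_{j+s}|)$ points of $P_j$ have a neighbor. Summed over $j$, this is at most $2sn$.
\end{proof}

\section{Lower bounds on the stretch}

Let $\nu(s)=(1,s,\dots,s^{p-1})$. Any $p$ of these vectors with distinct values of $s$ are linearly independent. A \emph{point} is an element of $\R^p$. A \emph{line} is a pair $(s,b)$ with $s\in\R$, $b\in\R^p$ and $b_1=0$. It has \emph{direction} $s$ and is incident to the points $b+\xi\nu(s)$, $\xi\in\R$. Each point lies on exactly one line of each direction.

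Let $W_p$ be the bipartite incidence graph, $X$ its vertex set and $\rho$ its shortest-path metric. The set $X$ has dimension $p$. Since $\nu(1),\dots,\nu(p)$ is a basis, the diameter is at most $2p+2$. The existence of a walk of a given length is a first-order condition, so $\rho$ is semialgebraic.

For $p\ge2$ the graph $W_p$ contains cycles of length eight, which come from parallelograms. So for large $p$ we cannot argue by girth. We show that balls of radius $p$ are nevertheless sparse.

\begin{lemma}\label{lem:sparse}
Let $z\in X$, and let $C$ be a finite set of vertices within distance $p$ of $z$. Then $C$ spans at most $(p+1)|C|$ edges of $W_p$.
\end{lemma}

\begin{proof}
Let $v$ be a vertex with $h=\rho(z,v)\in[1,p]$. A \emph{parent} of $v$ is a neighbor at distance $h-1$ from $z$. Let $z^\circ=z$ if $z$ is a point, and let $z^\circ$ be a fixed point on $z$ otherwise. Define $v^\circ$ likewise. Following the lines of a shortest path from $z$ to $v$ gives an expression
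\begin{equation}\label{eq:path}
v^\circ-z^\circ=\xi_1\nu(s_1)+\dots+\xi_q\nu(s_q),
\end{equation}
with one term for each line of the path, including $z$ and $v$ if they are lines.

An interior line of the path has a nonzero coefficient, because the two points next to it on the path are distinct. Moreover, its direction occurs in no other term. Otherwise we could merge its term into the other one, and the new expression would describe a shorter walk from $z$ to $v$.

Two shortest paths from $z$ to $v$ contain at most $h$ distinct lines in total. Indeed, if $e\in\{0,1,2\}$ of the two endpoints are lines, then each path has $(h+e)/2$ lines, and $e$ of them are shared. Since $h\le p$, linear independence shows that the total coefficient of each direction in (\ref{eq:path}) is the same for all shortest paths.

Suppose that $v$ is a point. If $h=1$, its only parent is $z$. Otherwise each parent is an interior line of a shortest path, so its direction has a nonzero total coefficient. There are at most $p$ such directions, and hence at most $p$ parents.

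Suppose that $v$ is a line and that $z$ is not a line of the same direction. Then the direction $s$ of $v$ occurs only in the last term of (\ref{eq:path}). Its coefficient $\xi$ is the same for all shortest paths, so $v^\circ-\xi\nu(s)$ is the only parent.

Since $W_p$ is bipartite, every edge in $C$ joins a vertex $v$ to one of its parents. Charge the edge to $v$, unless $v$ and $z$ are lines of the same direction. In that case charge it to its other endpoint. Each point receives at most one charge of the second kind. So no vertex is charged more than $p+1$ times.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a semialgebraic metric space of dimension $p$ with the following property. For infinitely many $n$ it has an $n$-point subset on which every hub labeling of stretch less than $2p+1$ has size $\Omega\big(n^{1+2/(p^2+p)}\big)$.
\end{theorem}

\begin{proof}
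We use $W_p$. Let $B$ be a positive integer and $w=p(p+1)/2$. Take the $B^w$ lines $(s,b)$ with integer entries $0\le s<B$ and $0\le b_i<B^i$ for $i\ge2$. On each of them take the points $b+\xi\nu(s)$ for $\xi=0,\dots,B-1$. The $i$th coordinate of such a point is an integer in $[0,2B^i)$. So these lines and points form a set $P$ of size $n=\Theta(B^w)$ that spans at least $B^{w+1}$ edges.

Consider a hub labeling of $P$ with stretch less than $2p+1$. Each of these edges $xy$ has a common hub $z$ with $\rho(x,z)+\rho(y,z)<2p+1$. The two distances are consecutive integers, so both are at most $p$. By Lemma~\ref{lem:sparse}, a hub with $q$ clients serves at most $(p+1)q$ edges. The labeling therefore has size at least $B^{w+1}/(p+1)=\Omega(n^{1+1/w})$.
\end{proof}

For spanners with longer paths we use the classical girth argument and the following theorem of Lazebnik and Ustimenko~\cite{lu}. For every odd $p\ge3$ there are indices $a(i),b(i)<i$, for $2\le i\le p$, such that for every finite field $\mathbb F$ the following graph has girth at least $p+5$. It is bipartite on two copies of $\mathbb F^p$, and $u$ is adjacent to $v$ if
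\begin{equation}\label{eq:lu}
v_i=u_i+v_{a(i)}u_{b(i)}\qquad\text{for }i=2,\dots,p.
\end{equation}

\begin{theorem}\label{thm:girth}
Let $t=2p+1$ if $p\le3$, and $t=p+4$ if $p\ge5$ is odd. There are $\delta>0$ and a semialgebraic metric space of dimension $p$ that has, for infinitely many $n$, an $n$-point subset on which every Steiner spanner of stretch less than $t$ has $\Omega(n^{1+\delta})$ edges.
\end{theorem}

\begin{proof}
We first find a semialgebraic graph $G$ on a set of dimension $p$ that has girth greater than $t$ and $n$-vertex subgraphs with $\Omega(n^{1+\delta})$ edges.

For $p\le3$ take $W_p$ and the subgraphs from Theorem~\ref{thm:lower}. A cycle of length at most $2p$ would have at most $p\le3$ lines. Any two of them would be consecutive, and so their directions would be distinct. The cycle would then give a linear dependence among at most $p$ vectors $\nu(s)$. As $W_p$ is bipartite, its girth is at least $2p+2$.

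For odd $p\ge5$ take the graph defined by (\ref{eq:lu}) over $\R$. Suppose that it has a cycle of length less than $p+5$. Consider the ring generated by the coordinates of its vertices and the inverses of their nonzero differences. This ring is finitely generated, so its quotient by a maximal ideal is a finite field. The cycle survives in the quotient, which contradicts the theorem above.

To find dense subgraphs, put $w_1=1$, $w_i=w_{a(i)}+w_{b(i)}$ and $w=\sum_iw_i$. Take the $B^w$ integer vectors $u$ with $0\le u_i<B^{w_i}$, and their neighbors $v$ with $v_1\in\{0,\dots,B-1\}$. By induction, $v_i$ is an integer in $[0,iB^{w_i}]$. This gives $\Theta(B^w)$ vertices and $B^{w+1}$ edges.

In both cases let $\rho$ be the minimum of $t$ and the distance in $G$. This is a semialgebraic metric. Consider a Steiner spanner of stretch less than $t$ for the vertices of one of the subgraphs. For each spanner edge of length less than $t$, fix a shortest path in $G$ between its endpoints. For an edge $xy$ of the subgraph, these paths combine to a walk from $x$ to $y$ with fewer than $t$ edges. The walk must use $xy$, because $G$ has no cycle of length at most $t$. So the fixed paths cover all edges of the subgraph, and each of them covers fewer than $t$.
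\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aafm} A.~Abdelkader, S.~Arya, G.~D. da Fonseca, and D.~M. Mount. Approximate nearest neighbor searching with non-Euclidean and weighted distances. In \emph{SODA}, 2019.
\bibitem{ad} P.~Afshani and A.~Driemel. On the complexity of range searching among curves. In \emph{SODA}, 2018.
\bibitem{ahmw} P.~K. Agarwal, S.~Har-Peled, N.~H. Mustafa, and Y.~Wang. Near-linear time approximation algorithms for curve simplification. \emph{Algorithmica}, 42, 2005.
\bibitem{ams} P.~K. Agarwal, J.~Matou\v{s}ek, and M.~Sharir. On range searching with semialgebraic sets II. \emph{SIAM J. Comput.}, 42, 2013.
\bibitem{ag} H.~Alt and M.~Godau. Computing the Fr\'echet distance between two polygonal curves. \emph{Int. J. Comput. Geom. Appl.}, 5, 1995.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
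\bibitem{bmns} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.
\bibitem{bns} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12, 2016.
\bibitem{bentley} J.~L. Bentley. Decomposable searching problems. \emph{Inf. Process. Lett.}, 8, 1979.
\bibitem{bdnp} K.~Bringmann, A.~Driemel, A.~Nusser, and I.~Psarros. Tight bounds for approximate near neighbor searching for time series under the Fr\'echet distance. In \emph{SODA}, 2022.
\bibitem{buchin} K.~Buchin, A.~Driemel, J.~Gudmundsson, M.~Horton, I.~Kostitsyna, M.~L\"offler, and M.~Struijs. Approximating $(k,\ell)$-center clustering for curves. In \emph{SODA}, 2019.
\bibitem{ch-ann} S.-W. Cheng and H.~Huang. Approximate nearest neighbor for polygonal curves under Fr\'echet distance. In \emph{ICALP}, 2023.
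\bibitem{ch-med} S.-W. Cheng and H.~Huang. Curve simplification and clustering under Fr\'echet distance. In \emph{SODA}, 2023.
\bibitem{chkz} E.~Cohen, E.~Halperin, H.~Kaplan, and U.~Zwick. Reachability and distance queries via 2-hop labels. \emph{SIAM J. Comput.}, 32, 2003.
\bibitem{conlon} D.~Conlon. Extremal numbers of cycles revisited. \emph{Amer. Math. Monthly}, 128, 2021.
\bibitem{cdk} J.~Conradi, A.~Driemel, and B.~Kolbe. $(1+\eps)$-ANN data structure for curves via subspaces of bounded doubling dimension. arXiv:2307.08521, 2023.
\bibitem{dhps} A.~Driemel, J.~H\"ockendorff, I.~Psarros, and C.~Sohler. A near-linear time approximation scheme for $(k,\ell)$-median clustering under discrete Fr\'echet distance. arXiv:2508.07008, 2025.
\bibitem{dhpsy} A.~Driemel, J.~H\"ockendorff, I.~Psarros, C.~Sohler, and D.~Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
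\bibitem{dks} A.~Driemel, A.~Krivo\v{s}ija, and C.~Sohler. Clustering time series under the Fr\'echet distance. In \emph{SODA}, 2016. Full version: arXiv:1512.04349.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{elekes} G.~Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In \emph{Paul Erd\H{o}s and His Mathematics II}, 2002.
\bibitem{hk} S.~Har-Peled and N.~Kumar. Approximating minimization diagrams and generalized proximity search. \emph{SIAM J. Comput.}, 44, 2015.
\bibitem{hm} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{lu} F.~Lazebnik and V.~A. Ustimenko. Explicit construction of graphs with an arbitrary large girth and of large size. \emph{Discrete Appl. Math.}, 60, 1995.
\bibitem{mv} A.~Mitra and \v{Z}.~Virk. The space of persistence diagrams on $n$ points coarsely embeds into Hilbert space. \emph{Proc. Amer. Math. Soc.}, 149, 2021.
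\bibitem{thorup} M.~Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \emph{SIAM J. Comput.}, 34, 2004.
\bibitem{tz} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{J. ACM}, 52, 2005.
\bibitem{walsberg} E.~Walsberg. On the topology of metric spaces definable in o-minimal expansions of fields. arXiv:1510.07291, 2015.
\bibitem{wenger} R.~Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. \emph{J. Combin. Theory Ser. B}, 52, 1991.
\bibitem{zava} N.~Zava. Coarse and bi-Lipschitz embeddability of subspaces of the Gromov--Hausdorff space into Hilbert spaces. arXiv:2303.04730, 2023.
\end{thebibliography}

\end{document}
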